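\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A short route to Lyapunov functions for Nesterov methods\\ with constant momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sanz-Serna and Zygalakis found a Lyapunov function for a two-parameter family of Nesterov methods applied to $m$-strongly convex, $L$-smooth functions. Their convergence rate is given by the root of a cubic, obtained by solving a Linear Matrix Inequality (LMI). We give a simpler proof of their theorem, with the same Lyapunov function, rate and constant. The decay of the Lyapunov function follows from two textbook inequalities and the Cauchy--Schwarz inequality, whose constant produces the cubic. The LMI is a by-product. The argument also covers proximal gradient steps and has a counterpart for the damped oscillator equation.
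\end{abstract}

\section{Introduction}

This note is concerned with Lyapunov functions for Nesterov methods whose momentum parameter has not been tuned to the objective.

Let $f:\R^n\to\R$ belong to the class $\mathcal F_{m,L}$ of $m$-strongly convex functions with $L$-Lipschitz gradient, and let $x^\star$ be its minimizer. Given $x_{-1}$ and $x_0$, consider the iteration
\begin{subequations}\label{eq:nest}
\begin{align}
y_k&=x_k+\beta(x_k-x_{k-1}),\\
x_{k+1}&=y_k-\alpha\nabla f(y_k),
\end{align}
\end{subequations}
with $0<\alpha\le 1/L$, and put $\delta=\sqrt{m\alpha}$. Two cases are classical \cite{N}. For gradient descent, $\beta=0$, the error $f(x_k)-f(x^\star)$ is $\mathcal O((1-\delta^2)^k)$. For Nesterov's choice, $\beta=(1-\delta)/(1+\delta)$, it is $\mathcal O((1-\delta)^k)$. Both are contained in the main result of Sanz-Serna and Zygalakis \cite[Theorem 3.3]{SZ}, which for $\beta=1-b\delta$ provides a Lyapunov function and a bound $\mathcal O((1-r\delta)^k)$, where $r$ is a root of
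\begin{equation}\label{eq:Xi}
\Xi_\delta(r,b)=(r+\delta)(1-\delta^2)b^2-2(1+r^2)(1-\delta^2)b+r^3-3r^2\delta+3r-\delta .
\end{equation}

The proof in \cite{SZ} rests on the LMI framework of Fazlyab et al.\ \cite{FRMP}, itself a development of \cite{LRP}. It computes the entries of a $3\times3$ matrix, imposes six conditions on them, extracts \eqref{eq:Xi} as a factor of a determinant, studies the two branches of the curve $\Xi_\delta=0$, and treats the case $r=1$ separately. The sequel \cite{DSZ} obtains better rates from other Lyapunov functions, again by means of LMIs and determinants.

For Nesterov's value of $\beta$, direct proofs are well known; see e.g.\ \cite{CP,Beck,Liu}. Closest to ours is the proof in \cite[Theorem 10.42]{Beck} (see also \cite{CP}), where the basic inequality for a gradient step \cite{BT} is applied at a point between $x_k$ and $x^\star$. We borrow that device. For general momentum, Li and Wang \cite{LW} use the same basic inequality, and a Lyapunov function of the same shape as in \cite{SZ}, to prove linear convergence for composite objectives when $\alpha=1/L$ and $0\le\beta<1$. Their rate results from a minimization over auxiliary parameters, with separate arguments on the two sides of Nesterov's value. Aujol et al.\ \cite{ADLR} assume only quadratic growth and reach rates governed by a different cubic. These direct arguments do not state the rate determined by \eqref{eq:Xi}.

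Our contributions are the following.
\begin{enumerate}
\item We prove all the assertions of \cite[Theorem 3.3]{SZ}, including the matrix inequality, without the theory of \cite{FRMP}, without determinants, and by one argument for all $\beta$. The ingredient we add to the classical proof is the observation that $\Xi_\delta=0$ may be written as
\[
(1-\delta^2)\big(\beta^2+r\delta(b-r)^2\big)=(1-r\delta)^3,
\]
where the sum of squares is the constant in a two-term Cauchy--Schwarz inequality.
\item The proof works for $|\beta|<1/\sqrt{1-\delta^2}$, an interval that contains the range $|\beta|\le\sqrt{1-\delta^2}$ stated in \cite{SZ} (see Remark~\ref{rem:range}). The decay estimate also holds for composite objectives.
\item We obtain the continuous-time result \cite[Theorem 4.3]{SZ} by completing one square.
\end{enumerate}

Section~\ref{sec:prelim} collects two inequalities and defines the matrix that appears in the theorem. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:ode} deals with the differential equation.

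\section{Preliminaries}\label{sec:prelim}

In all computations we translate $x$ and $f$ so that $x^\star=0$ and $f(x^\star)=0$. We always assume $0<\alpha\le1/L$ and, as in \cite{SZ}, $\delta<1$; for $\delta=1$ see Remark~\ref{rem:range}.

\subsection{Two standard inequalities}

Let $x^+=y-\alpha\nabla f(y)$. Then, for every $p\in\R^n$,
\begin{equation}\label{eq:step}
f(x^+)+\frac1{2\alpha}\|x^+-p\|^2\le f(p)+\frac{1-\delta^2}{2\alpha}\|y-p\|^2 .
\end{equation}
Indeed, the quadratic $\phi(p)=f(y)+\langle\nabla f(y),p-y\rangle+\|p-y\|^2/(2\alpha)$ has its minimum at $x^+$, so that $\phi(x^+)+\|x^+-p\|^2/(2\alpha)=\phi(p)$. Smoothness and $\alpha\le1/L$ give $f(x^+)\le\phi(x^+)$, while strong convexity bounds $\phi(p)$ by the right-hand side of \eqref{eq:step}.

In addition, since $f-(m/2)\|\cdot\|^2$ is convex and vanishes at the origin,
\begin{equation}\label{eq:chord}
f(qx)\le qf(x)-\frac m2\,q(1-q)\|x\|^2,\qquad 0\le q\le1 .
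\end{equation}

\subsection{The matrix formulation}

With $d_k=(x_k-x_{k-1})/\delta$, a step of \eqref{eq:nest} takes the state $\xi=(d,x)\in\R^{2n}$ to $\xi^+=(d^+,x^+)$, where
\begin{equation}\label{eq:state}
y=x+\delta\beta d,\qquad x^+=y-\alpha u,\qquad d^+=(x^+-x)/\delta,
\end{equation}
and $u=\nabla f(y)$. Given a symmetric $2n\times2n$ matrix $P$ and a rate $q=\rho^2$, the matrix $T$ of \cite{SZ} is the symmetric matrix of the quadratic form
\begin{equation}\label{eq:Q}
\begin{split}
Q(d,x,u)={}&(\xi^+)^{\T}P\xi^+-q\,\xi^{\T}P\xi+\Big(\frac{L\alpha^2}2-\alpha\Big)\|u\|^2\\
&+q\Big(\langle u,y-x\rangle-\frac m2\|y-x\|^2\Big)+(1-q)\Big(\langle u,y\rangle-\frac m2\|y\|^2\Big).
\end{split}
\end{equation}
Here $d,x,u$ are independent vectors, and $y,\xi^+$ are given by \eqref{eq:state}. We need $T$ only because the assertion $T\preceq0$ is part of the theorem; it plays no role in our proof of convergence.

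\begin{remark}
To compare with the entries listed in \cite[(3.7)]{SZ}, let $P=(p_{ij})\otimes I_n$, $S=p_{11}+2\delta p_{12}+\delta^2p_{22}$ and $R=p_{12}+\delta p_{22}$. The first term of \eqref{eq:Q} is $S\|d^+\|^2+2R\langle d^+,x\rangle+p_{22}\|x\|^2$, with $d^+=\beta d-\alpha u/\delta$. Hence $T=(t_{ij})\otimes I_n$, where
\begin{align*}
t_{11}&=\beta^2S-qp_{11}-m\delta^2\beta^2/2, & t_{22}&=(1-q)(p_{22}-m/2),\\
t_{12}&=\beta R-qp_{12}-(1-q)m\delta\beta/2, & t_{23}&=-\alpha R/\delta+(1-q)/2,\\
t_{13}&=-\alpha\beta S/\delta+\delta\beta/2, & t_{33}&=\alpha^2S/\delta^2+L\alpha^2/2-\alpha,
\end{align*}
in agreement with that list. These expressions are not used below.
\end{remark}

\section{The Lyapunov function of the Nesterov family}\label{sec:main}

\subsection{The construction}

For a number $r\in(0,1]$, to be fixed in the third step, write
\[
\beta=1-b\delta,\qquad q=\rho^2=1-r\delta,\qquad c=b-r,
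\]
so that $0<q<1$ and $q=\beta+\delta c$.

\emph{First step.} Measure distances from the point $qx$. By \eqref{eq:state}, the vectors
\[
z=qd+rx,\qquad z^+=qd^++rx^+,\qquad w=\beta d+rx
\]
satisfy
\begin{equation}\label{eq:dist}
x^+-qx=\delta z^+,\qquad y-qx=\delta w .
\end{equation}
Since $\delta^2/\alpha=m$, the left-hand side of \eqref{eq:step} at $p=qx$ is $V(\xi^+)$, where
\begin{equation}\label{eq:V}
V(\xi)=f(x)+\frac m2\|z\|^2=f(x)+\xi^{\T}P\xi,\qquad
P=\frac m2\begin{bmatrix}q^2&qr\\qr&r^2\end{bmatrix}\otimes I_n\succeq0 .
\end{equation}
This is the Lyapunov function of \cite{SZ}.

\emph{Second step.} Use \eqref{eq:step} with $p=qx$, and bound $f(qx)$ by \eqref{eq:chord}. For $u=\nabla f(y)$ this gives
\begin{equation}\label{eq:D}
V(\xi^+)\le qV(\xi)+\frac m2D,\qquad\text{where}\quad
D=(1-\delta^2)\|w\|^2-q\big(\|z\|^2+r\delta\|x\|^2\big).
\end{equation}

\emph{Third step.} Eliminate $d$ between $w$ and $z$ to get $qw=\beta z+r\delta c\,x$. By the Cauchy--Schwarz inequality,
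\begin{equation}\label{eq:CS}
q^2\|w\|^2\le N\big(\|z\|^2+r\delta\|x\|^2\big),\qquad N=\beta^2+r\delta c^2 .
\end{equation}
Therefore $D\le0$ for all $d$ and $x$ as soon as $(1-\delta^2)N\le q^3$. We choose $r$ so that equality holds in this last condition. Because $N=1+\delta\big((r+\delta)b^2-2(1+r^2)b+r^3\big)$, we have
\begin{equation}\label{eq:key}
(1-\delta^2)N-q^3=\delta\,\Xi_\delta(r,b),
\end{equation}
so our choice is precisely $\Xi_\delta(r,b)=0$.

The decay $V(\xi^+)\le qV(\xi)$ is thus proved for any root $r\in(0,1]$. The next lemma confirms that the equation determines $r$.

\begin{lemma}\label{lem:root}
If $(1-\delta^2)\beta^2<1$, then $\Xi_\delta(\cdot,b)$ has exactly one positive root $r\ne1/\delta$, and this root lies in $(0,1]$.
\end{lemma}

\begin{proof}
Regard $q$, $c$ and $N$ as polynomials in $r$. By \eqref{eq:key}, $\delta\,\Xi_\delta(0,b)=(1-\delta^2)\beta^2-1<0$. For $r>0$, Cauchy--Schwarz gives $q^2=(\beta+\delta c)^2\le N(1+\delta/r)$, and then \eqref{eq:key} yields
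\[
\Xi_\delta(r,b)\ge\frac{q^2}{\delta}\Big(\frac{(1-\delta^2)r}{r+\delta}-q\Big)=\frac{q^2(r^2-1)}{r+\delta}.
\]
So there is a root in $(0,1]$, and there is none with $r>1$ and $q\ne0$. The root is unique because, on $[0,1]$,
\[
\frac{d}{dr}\frac N{q^3}=\frac{\delta}{q^4}\big(qc^2-2rqc+3N\big)=\frac{\delta}{q^4}\big((c-r\beta)^2+(3-r^2)\beta^2\big)>0;
\]
note that $\beta$ and $c$ cannot both vanish, as $\beta+\delta c=q>0$.
\end{proof}

The excluded value $r=1/\delta$ is a root only if $N=0$, which forces $\beta=0$. It is also excluded in \cite{SZ}, where $r\le1$ is imposed. We may now state the result, which contains \cite[Theorem 3.3]{SZ}.

\begin{theorem}\label{th:main}
Let $f\in\mathcal F_{m,L}$, and let the parameters in \eqref{eq:nest} satisfy
\[
0<\alpha\le1/L,\qquad \delta=\sqrt{m\alpha}<1,\qquad |\beta|<1/\sqrt{1-\delta^2}.
\]
Put $b=(1-\beta)/\delta$, let $r$ be the root of $\Xi_\delta(r,b)=0$ in $(0,1]$, set $\rho^2=1-r\delta<1$, and define $P$ by \eqref{eq:V}. Then $T\preceq0$. Moreover, for arbitrary $x_{-1}$ and $x_0$, the sequence
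\begin{equation}\label{eq:seq}
\rho^{-2k}\left(f(x_k)-f(x^\star)+\begin{bmatrix}d_k\\x_k-x^\star\end{bmatrix}^{\T}P\begin{bmatrix}d_k\\x_k-x^\star\end{bmatrix}\right),\qquad k\ge0,
\end{equation}
is nonincreasing, and $f(x_k)-f(x^\star)\le C\rho^{2k}$ with
\[
C=f(x_0)-f(x^\star)+\frac m2\Big\|\frac{1-r\delta}{\delta}(x_0-x_{-1})+r(x_0-x^\star)\Big\|^2 .
\]
\end{theorem}

\begin{proof}
By the third step, $D\le0$. Hence \eqref{eq:D} shows that \eqref{eq:seq} is nonincreasing. Its value at $k=0$ is $C$, and the bound follows because $P\succeq0$.

For the assertion on $T$, let $d,x,u$ be arbitrary. From \eqref{eq:dist} we have $z^+=w-\alpha u/\delta$ and
\begin{align*}
\frac m2\|z^+\|^2&=\frac m2\|w\|^2-\delta\langle u,w\rangle+\frac\alpha2\|u\|^2,\\
q(y-x)+(1-q)y&=\delta w,\\
q\|y-x\|^2+(1-q)\|y\|^2&=\delta^2\|w\|^2+qr\delta\|x\|^2 .
\end{align*}
Substitution in \eqref{eq:Q} gives
\begin{equation}\label{eq:QD}
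Q=\frac m2D-\frac\alpha2(1-L\alpha)\|u\|^2,
\end{equation}
and both terms are nonpositive.
\end{proof}

For $\beta=0$, the equation $(1-\delta^2)N=q^3$ is solved by $r=\delta$, and we recover the gradient descent rate $1-\delta^2$. Since $\Xi_\delta(1,b)=(1-\delta)\big((1+\delta)b-2\big)^2$, the largest value $r=1$ occurs exactly for Nesterov's choice $\beta=(1-\delta)/(1+\delta)$. In that case the three steps reduce to the classical proof in \cite{Beck}.

\begin{remark}\label{rem:range}
Our interval for $\beta$ is implicit in \cite{SZ}: it is the image under $b\mapsto1-b\delta$ of the interval $(b_{\min},b_{\max})$ computed there, although the theorem in that paper is stated for $|\beta|\le\sqrt{1-\delta^2}$.

In the limiting case $\delta=1$, that is $m=L=1/\alpha$, we have $\Xi_1=(r-1)^3$, so $r=1$, $q=0$ and $D=0$. Relations \eqref{eq:D} and \eqref{eq:QD} remain valid and give $x_k=x^\star$ for $k\ge1$ and $T\preceq0$. Only the weights $\rho^{-2k}$ lose their meaning.
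\end{remark}

\begin{remark}
Let $F=f+g$, with $g$ proper, closed and convex, and take $x_{k+1}=\operatorname{prox}_{\alpha g}(y_k-\alpha\nabla f(y_k))$ in \eqref{eq:nest}. Now $x^+$ minimizes the $(1/\alpha)$-strongly convex function $\phi+g$, so that $(\phi+g)(x^+)+\|x^+-p\|^2/(2\alpha)\le(\phi+g)(p)$, and \eqref{eq:step} holds for $F$. So does \eqref{eq:chord}, after normalizing the minimizer and minimum of $F$ to zero. The three steps use nothing else about the objective or about the way $x^+$ is computed from $y$. Consequently, if $F(x_0)<\infty$, the monotonicity of \eqref{eq:seq} and the error bound hold with $F$ in place of $f$.
\end{remark}

\subsection{Optimality}

Nothing was lost in the third step. To see this, let $r\in(0,1]$ be arbitrary again, with $q=1-r\delta$ and $P$ as in \eqref{eq:V}; the identity \eqref{eq:QD} still holds. Given a unit vector $e$, take $u=0$ and $x=ce$, and choose $d$ so that $z=\beta e$. Then \eqref{eq:CS} is an equality, and
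\[
Q=\frac m2\Big(\frac{(1-\delta^2)N^2}{q^2}-qN\Big)=\frac{m\delta N}{2q^2}\,\Xi_\delta(r,b),\qquad N>0 .
\]
Thus $T\preceq0$ if and only if $\Xi_\delta(r,b)\le0$. As $N/q^3$ increases with $r$, the root in Theorem~\ref{th:main} is the largest $r\in(0,1]$ for which the LMI holds with a matrix of the form \eqref{eq:V}. We make no claim about other Lyapunov functions, which may give better rates \cite{DSZ}.

\section{The damped oscillator}\label{sec:ode}

When $\alpha\downarrow0$ and $b\to\bar b>0$, the method \eqref{eq:nest} is a consistent discretization, with time step $\sqrt\alpha$, of
\begin{equation}\label{eq:ode}
\ddot x+\bar b\sqrt m\,\dot x+\nabla f(x)=0 .
\end{equation}
With $\bar c=\bar b-\bar r$, the limit of \eqref{eq:Xi} is
\[
\bar\Xi(\bar r,\bar b)=\bar r\bar b^2-2(1+\bar r^2)\bar b+\bar r^3+3\bar r=\bar r(1+\bar c^2)-2\bar c .
\]
Every real root satisfies $|\bar r|=2|\bar c|/(1+\bar c^2)\le1$, and on $[-1,1]$ we have $\partial\bar\Xi/\partial\bar r=(\bar b-2\bar r)^2+3-\bar r^2>0$. Since $\bar\Xi(0,\bar b)=-2\bar b<0$ and $\bar\Xi(1,\bar b)=(\bar b-2)^2\ge0$, there is a single real root, and it lies in $(0,1]$.

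Put $v=\dot x/\sqrt m$, $u=\nabla f(x)$ and $z=v+\bar rx$, and consider $\bar V=f(x)+(m/2)\|z\|^2$. As is customary for $\bar b=2$ (see e.g.\ \cite{WRJ}), we differentiate along solutions. From $\dot z=-\sqrt m\,\bar cv-u/\sqrt m$ and the strong convexity bound $f(x)\le\langle u,x\rangle-(m/2)\|x\|^2$, we get $m^{-1/2}\,d\bar V/dt+\bar r\bar V\le\bar Q$, where
\[
\bar Q=\langle u,v\rangle-\langle z,m\bar cv+u\rangle+\bar r\Big(\langle u,x\rangle-\frac m2\|x\|^2+\frac m2\|z\|^2\Big).
\]
The matrix $\bar T$ of the continuous-time LMI in \cite{SZ} is that of the form $\sqrt m\,\bar Q$ in the independent variables $v,x,u$. The following result is \cite[Theorem 4.3]{SZ}.

\begin{theorem}
Let $f$ be differentiable and $m$-strongly convex, let $\bar b>0$, and set $\lambda=\sqrt m\,\bar r$, where $\bar r$ is the real root of $\bar\Xi(\bar r,\bar b)=0$. Then $\bar T\preceq0$, and along every solution of \eqref{eq:ode} the function
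\[
e^{\lambda t}\Big(f(x(t))-f(x^\star)+\frac m2\Big\|\frac{\dot x(t)}{\sqrt m}+\bar r\,(x(t)-x^\star)\Big\|^2\Big)
\]
is nonincreasing. If $\bar C$ is its value at $t=0$, then $f(x(t))-f(x^\star)\le\bar Ce^{-\lambda t}$ for $t\ge0$.
\end{theorem}

\begin{proof}
It is enough to show that $\bar Q\le0$. On substituting $v=z-\bar rx$, the terms containing $u$ cancel, and
\[
\bar Q=\frac m2\Big((\bar r-2\bar c)\|z\|^2+2\bar r\bar c\langle z,x\rangle-\bar r\|x\|^2\Big)=-\frac{m\bar r}2\|x-\bar cz\|^2,
\]
because $\bar\Xi=0$ means that $\bar r-2\bar c=-\bar r\bar c^2$.
\end{proof}

\end{document}
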